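# Exhaustive change-point isolation in near-linear time via data-adaptive anchors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrast-based change-point methods examine a random, seeded or expanding family of intervals, because examining every interval and every split point of a sequence of length $T$ takes order $T^3$ evaluations. We show that a data-adaptive family reproduces the exhaustive search exactly. Our algorithm, AXIS (Anchored eXhaustive ISolation), lists all minimal intervals on which the contrast exceeds a threshold. It covers changes in the mean, changes in the slope, and knots of splines of any fixed degree. Its output is correct for every data sequence. Under Gaussian noise and a threshold of the usual order, it takes $O(T\log^8T)$ operations with high probability, with no assumption on the signal. For changes in the mean and bounded signals, we also compute the global maximum of the CUSUM statistic in near-linear time. By contrast, the Data Adaptive ISolation algorithm, in the form analysed by its authors, can lose a positive fraction of the change-points.

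## 1 Introduction

A posteriori change-point detection asks for the number and the locations of the structural changes of a signal $f$, observed as

$$X_t=f_t+\epsilon_t,\qquad t=1,\dots,T. \tag{1}$$

Here the $\epsilon_t$ are independent $\mathcal N(0,1)$ variables and $T\ge3$. A large group of methods applies a contrast designed for one change to intervals that are meant to isolate one change.

The natural procedure of this kind uses all intervals; Fang, Li and Siegmund [8] study it for changes in the mean. Its direct cost is cubic, and the literature has responded in two ways.

The first response is to use fewer intervals. WBS [9] and NOT [4] draw them at random, SeedBS [11] takes a multiscale grid, and ID [2] expands them from the ends of the sequence. Optimistic search [12] also thins out the split points. Optimal rates can be attained with such reductions [17], but the segmentation depends on the family chosen.

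The second response is exact pruning. FOCuS [13] maximises the CUSUM statistic for one left end and all right ends, at logarithmic expected cost per observation when there is at most one change. Repeating it from every left end costs order $T^2\log T$; see [14] for a segmentation method built on FOCuS. Convexity also gives fast algorithms for scans with two indices [5]. These methods do not cover the contrast for slope changes.

Anastasiou and Loizidou [3] proposed to let the data decide where to look. Their algorithm, DAIS, expands intervals around the largest first or second difference. Its consistency is proved under their Assumption (A1), which requires this random point to fall in a favourable position at every step. This raises the question of whether a data-adaptive search can be fast while provably missing nothing.

We show that it can. The largest difference is replaced by *anchors*, which are the points where a local path of residual partial sums can be touched by a shallow cone. Optimal end-points are always anchors, and noise makes anchors rare whatever the signal. To our knowledge, the result is the first subquadratic guarantee for the exact search over all intervals, for either contrast of [3].

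Several ingredients have precedents. Running-time bounds for arbitrary inputs with added noise come from smoothed analysis [16], where moments of the number of candidate solutions are also bounded [7]. Anchors are discrete versions of the contact points of Lipschitz minorants [1]. Our search over split points is a branch-and-bound scheme of the kind used for Brownian motion in [10]. The new steps are the reduction to anchors (Lemma 2) and a counting lemma that is uniform in the signal (Lemma 3).

Section 2 describes the method and Section 3 states the results. Section 4 discusses cost, Section 5 gives extensions and Section 6 concludes. The proofs are in Appendices A–C.

## 2 Methodology

### 2.1 Simple example

Take the CUSUM contrast, and fix the split point $b$ and the right end $e$. Let the left end move through a block of $\ell$ positions well to the left of $b$. Each added observation changes the contrast by a slowly varying weight times the sum of a residual and a drift.

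If no shorter interval exceeds the threshold $\zeta$, the drift is of order $\zeta/\sqrt\ell$ at most. The best left end is then a peak or a trough of the residual partial sums, up to a cone of that slope. This property involves neither $b$ nor $e$, so one short list of left ends serves all of them.

### 2.2 The AXIS algorithm

**Contrasts.** Fix $d\ge1$ and let $V$ be the space of polynomials of degree less than $d$. The constants $C_0,C_1,\dots$ and those in $\lesssim$ and $O(\cdot)$ depend only on $d$. Put

$$H_b(t)=\binom{t-b+d-2}{d-1}\mathbf 1\{t>b\}.$$

With $\nabla x_t=x_t-x_{t-1}$, the sequence $\nabla^dH_b$ is the unit impulse at $b+1$.

Let $I=(s,e]=\{s+1,\dots,e\}$. For $|I|\ge d$, write $g_I\in V$ for the least-squares fit to $X$ on $I$. Write $Q_I$ for the projection onto the orthogonal complement of $V$ in $\mathbb R^I$. A split point $b$ is *admissible* if

$$L=b-s-d+1\ge1\qquad\text{and}\qquad R=e-b\ge1,$$

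which is equivalent to $Q_IH_b\ne0$. For admissible $b$ define

$$U_I(b)=\langle Q_IH_b,X\rangle,\qquad \nu_I(b)=\|Q_IH_b\|,\qquad C_I^b=|U_I(b)|/\nu_I(b).$$

For $d=1$ this is the absolute CUSUM statistic, and for $d=2$ it is the slope contrast of [3, 4]. Each value costs $O(1)$ operations, given the partial sums of $t^jX_t$ for $j<d$. Reversing time preserves the family of contrasts and exchanges $L$ and $R$.

Fix $\zeta>0$. An interval is *significant* if $\max_bC_I^b>\zeta$. It is *minimal* if it is significant and no proper subinterval is.

**Anchors.** Let $J=\{a,\dots,a'\}\subset\{0,\dots,T\}$. If $|J|\le2d$, all its points are anchors. Otherwise put

$$S_J(t)=\sum_{a<u\le t}\bigl(X_u-g_{(a,a']}(u)\bigr).$$

A point $t\in J$ is an *anchor* of $J$ if, for one choice of sign,

$$\pm\bigl(S_J(u)-S_J(t)\bigr)\le \frac{C_1\zeta}{\sqrt{|J|}}\,|u-t|\qquad\text{for all }u\in J. \tag{2}$$

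Running maxima from the two ends find all anchors in $O(|J|)$ operations. We compute them for all dyadic blocks $\{j2^i,\dots,(j+1)2^i-1\}$.

**Split search.** Given $I$, a sign $\theta$ and a level $\gamma$, let $Y(b)=\theta U_I(b)-\gamma\nu_I(b)$. Divide the admissible points into nested dyadic cells, and work down from the single largest cell to singletons. At cell length $\ell$, do the following.

1. On each live cell, maximise the polynomial in $V$ that interpolates the first $d$ values of $Y$. On cells with fewer than $d$ points, use $Y$ itself.
2. Discard the cells whose value is more than $2\tau_\ell+\zeta$ below the best one, where $\tau_\ell=C_2\zeta\ell^{d-1/2}$. Halve the others.

On the intervals to which we apply it, this search computes $\max Y$. Running it with $\gamma=\zeta$ and both signs therefore decides whether $I$ is significant.

**Main loop.** For a right end $e$, partition $\{0,\dots,e-1\}$ into the maximal dyadic blocks $J$ that satisfy $|J|=1$ or $e-\max J\ge4d|J|$. These are the *blocks of $e$*. Their lengths do not decrease as we move left, and maximality gives $e-\min J<10d|J|$. A dyadic block *tests positive* if $(s,e]$ is significant for one of its anchors $s$.

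> **Algorithm 1 (AXIS).**
>
> *Round $\ell=1$.* Record all significant intervals of length less than $10d$, by direct evaluation.
>
> *Rounds $\ell=2,4,8,\dots$* For each $e$, and until it is retired, take its blocks $J$ of length $\ell$ from right to left.
>
> 1. Delete each $s\in J$ for which $(s,e]$ contains an interval recorded in an earlier round. Write the remaining right part of $J$ as a union of $O(\log T)$ dyadic blocks.
> 2. Test these blocks from right to left. Halve the first positive one repeatedly, moving to the right half if it tests positive and to the left half otherwise. On reaching a single point $s$, record $(s,e]$ if it is significant.
> 3. Retire $e$ if there was a deletion or a positive test.
>
> Run each round on the data and on the time-reversed data, sharing the records. Finally, remove every record that properly contains another.

### 2.3 The largest difference as an anchor

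The next result shows that (A1) cannot simply be dropped from the theory in [3].

**Proposition 1.** *Consider Algorithm 1 of [3] for changes in the mean, with a fixed expansion parameter and $\zeta=C\sqrt{\log T}$, where $C\ge2\sqrt8$. Let $T=\delta^2$, and let $f$ alternate between $0$ and $\Delta$ on segments of length $\delta$. Suppose that $\delta\Delta^2=B\zeta^2$ for a constant $B\ge80$. Then there is $c>0$ such that the estimated and true numbers of change-points satisfy $\mathbb P(\hat N\le(1-c)N)\to1$.*

Since $B$ is arbitrary, the failure occurs however large the constant in the signal-strength condition (A2) of [3] is. The proposition does not concern the variant used in the simulations of [3], which restarts at the estimated location.

## 3 Theory

We count arithmetic operations, square roots and comparisons on real numbers. Put $\bar\zeta=\max\{\zeta,\sqrt{\log T}\}$.

### 3.1 All minimal intervals

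**Theorem 1.** *Let $d\ge1$ and $\zeta>0$.*

*(i) For every $X\in\mathbb R^T$, AXIS returns exactly the set of minimal intervals.*

*(ii) For every $f\in\mathbb R^T$ in model (1), with probability at least $1-1/T$, it uses*

$$O\bigl(T\,\bar\zeta^{\,4}\log^6T\bigr)$$

*operations. The same bound covers finding the maximisers of $b\mapsto C_I^b$ on every minimal interval.*

For $\zeta=O(\sqrt{\log T})$ the bound is $O(T\log^8T)$. The signal need not be bounded or piecewise polynomial.

The narrowest significant interval within any segment is minimal. One pass through the output, sorted by length, therefore gives exactly the segmentation of NOT [4] run on all intervals.

No list of triples $(s,b,e)$ fixed in advance has property (i), other than the full list. Indeed, if $X$ is a suitable multiple of $Q_IH_b$, the Cauchy–Schwarz inequality shows that only this triple exceeds $\zeta$.

### 3.2 The most prominent change-point

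WBS selects the largest contrast, which can be far above $\zeta$. For changes in the mean, this too can be found exactly.

**Theorem 2.** *Let $d=1$. There is a randomised algorithm that, for every $X$, returns a maximiser of $C_I^b$ over all $I$ and $b$. For every $f$ in model (1), with probability at least $1-1/T$, it uses at most*

$$T\,\bigl(1+\max_tf_t-\min_tf_t\bigr)\,(\log T)^{O(1)}$$

*operations.*

### 3.3 Consistency

Let $f=v+\sum_{j=1}^N\beta_jH_{r_j}$, with $v\in V$, $\Delta_j=|\beta_j|>0$ and $0=r_0<r_1<\dots<r_{N+1}=T$. Take the minimal intervals in order of increasing length, and accept each one that is disjoint from those already accepted. In each accepted interval, estimate a change-point by a maximiser of the contrast.

**Corollary 1.** *Let $\zeta\ge\sqrt{8\log T}$ and $h_j=\lceil C_4(\zeta/\Delta_j)^{2/(2d-1)}\rceil$. Suppose that each $r_j$ is at distance at least $3h_j+d$ from $r_{j-1}$ and $r_{j+1}$. Then, with probability at least $1-1/T$,*

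$$\hat N=N\qquad\text{and}\qquad|\hat r_j-r_j|\le2C_4(\zeta/\Delta_j)^{2/(2d-1)}\quad\text{for all }j.$$

For $d=1,2$ and $\zeta\asymp\sqrt{\log T}$, these are the rates of Theorems 1 and 2 of [3], without (A1). Neither the rates nor the narrowest-first argument is new [4]. The corollary records that the exhaustive estimator, now computable in near-linear time, attains them.

## 4 Computational complexity and practicalities

On data without a change, DAIS with expansion parameter $\lambda_T$ evaluates order $T^2/\lambda_T$ contrasts along one nested family of intervals. AXIS accounts for all intervals at near-linear cost. It needs no expansion parameter, grid resolution or number of random draws, and its output depends only on $d$, $\zeta$ and the data.

The guarantee is asymptotic. We have not optimised the constants or the power of the logarithm, and we make no claim about speed at moderate $T$. Enlarging $C_1$ or $C_2$ affects the running time but never the output.

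## 5 AXIS extensions

### 5.1 Temporal dependence and heavy tails

Theorem 1 is uniform in $f$, so it also holds for random $f$ independent of $\epsilon$. It therefore covers any noise with an independent standard Gaussian white component. This includes Gaussian noise whose covariance matrix has all eigenvalues at least one, and Gaussian noise with independent heavy-tailed contamination. The threshold must be chosen to suit the noise.

### 5.2 Multivariate models

Under the $L_\infty$ aggregation of [3], an interval is significant when it is significant for some component. We can run AXIS on each component and keep the inclusion-minimal records. The cost is multiplied by the dimension, as is the bound on the probability of exceeding it. Dependence between the components is unrestricted.

## 6 Conclusions

Data-adaptive isolation can be exact: anchors reproduce the search over all intervals and split points in near-linear time, for every signal observed in Gaussian noise. Two questions remain open. Our bounds use the noise, and we do not know whether near-linear time is possible for worst-case data. We have also proved Theorem 2 only for changes in the mean.

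## Appendix A. Proof of Theorem 1

The proof has six steps. Steps 1–3 are deterministic and justify the anchors and the split search. Step 4 proves (i). Step 5 gives the counting lemma, and Step 6 uses it to prove (ii).

We use the equivalence of norms on polynomials of bounded degree, after rescaling. For $P\in V$ and an interval $I$ of $k\ge d$ points, $k^{-1/2}\|P\|_{\ell^2(I)}\asymp\max_I|P|$. Moreover, $|P^{(j)}|\lesssim k^{-j}\max_I|P|$ within distance $10k$ of $I$.

### Step 1: Regularity

Call an interval $W$ *regular* if some $g\in V$ satisfies

$$\Bigl|\sum_{t\in I}(X_t-g(t))\Bigr|\le C_0\zeta\sqrt{|I|}\qquad\text{for all intervals }I\subset W. \tag{3}$$

**Lemma 1.** *Let $n\ge4d$ and $n\le|W|\le3n$. If $W$ has no significant subinterval of length at most $n$, then $W$ is regular.*

*Proof.* On an interval $I$, any sequence $h$ equals an element of $V$ plus $\sum_b(\nabla^dh)_{b+1}H_b$, summed over admissible $b$. Also $\nu_I(b)\le|I|^{d-1/2}$. If $I$ is not significant, it follows that

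$$|\langle h,Q_IX\rangle|\le\zeta|I|^{d-1/2}\|\nabla^dh\|_1. \tag{4}$$

Let $I=(a,a+k]\subset I'\subset W$, with $k\ge d$ and $|I'|\le\min\{n,2k\}$. Put $P=g_I-g_{I'}$ and $M=\max_I|P|$, and define

$$h(t)=\bigl[(t-a)(a+k+1-t)/k^2\bigr]^dP(t)\,\mathbf 1\{t\in I\}.$$

Norm equivalence gives $\langle h,P\rangle\gtrsim kM^2$ and $\|\nabla^dh\|_1\lesssim Mk^{1-d}$. Since $\langle h,P\rangle=\langle h,Q_{I'}X\rangle-\langle h,Q_IX\rangle$, inequality (4) yields

$$\max_I|g_I-g_{I'}|\lesssim\zeta/\sqrt{|I|}. \tag{5}$$

Any two subintervals of $W$ of length $n$ are linked by $O(1)$ such intervals, with consecutive overlaps of at least $n/2$. By (5), their fits differ by $O(\zeta/\sqrt n)$ on $W$. Let $g$ be one of these fits.

If $d\le|I|\le n$, double $I$ repeatedly within $W$ until it has length $n$. Summing (5) gives $\max_I|g_I-g|\lesssim\zeta/\sqrt{|I|}$. This proves (3) for $I$, because $X-g_I$ sums to zero on $I$. The case $|I|=d$, where $g_I$ interpolates $X$, gives $|X_t-g(t)|\lesssim\zeta$ and so covers shorter intervals. Longer intervals split into at most three pieces of length at most $n$. ∎

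On a regular $W$, summation by parts gives

$$\Bigl|\sum_{t\in I}P(t)(X_t-g(t))\Bigr|\lesssim\zeta\|P\|_{\ell^2(I)}\qquad(P\in V,\ I\subset W).$$

This has three consequences for every $I\subset W$ with $|I|\ge d$.

- **(R1)** $|g_I-g|\lesssim\zeta/\sqrt{|I|}$ on $I$ and at its two neighbouring points. To see this, take $P=g_I-g$.
- **(R2)** The sum of $X-g_I$ over $k$ consecutive points of $I$ is $O(\zeta\sqrt k)$, by (3) and (R1).
- **(R3)** $C_I^b\le C_3\zeta$ for all admissible $b$, since $U_I(b)=\langle Q_IH_b,X-g\rangle$ and $Q_IH_b$ has two polynomial pieces.

### Step 2: Optimal end-points are anchors

**Lemma 2.** *Let $(\min J,e]$ be regular and $b<e$. Suppose that $b-s-d+1\ge|J|$ for all $s\in J$. If $C_1$ is large enough, every maximiser of $s\mapsto C^b_{(s,e]}$ over $J$ is an anchor of $J$.*

*Proof.* We may assume that $|J|>2d$. Write $U_s=U_{(s,e]}(b)$ and $\nu_s=\nu_{(s,e]}(b)$. For $s\in J^\circ=J\setminus\{\min J\}$, let $\rho_s$ be the value of $Q_{(s-1,e]}H_b$ at its first point $s$.

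We use the recursive-residual identity [6]. If $\hat y\in V$ is the fit to a sequence $y$ on $(s,e]$, then

$$\langle Q_{(s-1,e]}H_b,y\rangle-\langle Q_{(s,e]}H_b,y\rangle=\rho_s\bigl(y_s-\hat y(s)\bigr). \tag{6}$$

Indeed, subtracting $\hat y$ from $y$ changes neither side. After this, $y$ is orthogonal to $V$ on $(s,e]$, so the two sums over $(s,e]$ agree.

Next we compute $\rho_s$. With $L$, $R$ and $n=e-s+1$ referring to $(s-1,e]$, we claim that

$$\rho_s=(-1)^d\binom{R+d-1}{d}\binom{L+d-2}{d-1}\Big/\binom{n+d-1}{d}. \tag{7}$$

For fixed $n$ and $0\le R\le n$, let $p(R)$ be the fitted value of $H_{e-R}$ at $s$. The weights of this fitted value form a polynomial in $V$, and $p$ is their $d$-fold cumulative sum from the right end. So $p$ is a polynomial of degree at most $2d-1$ that vanishes at $0,-1,\dots,1-d$.

For $n-d<R\le n$, the sequence $H_{e-R}$ agrees with an element of $V$ on the whole interval. Hence $p(n-1)=\dots=p(n-d+1)=0$ and $p(n)=1$. These $2d$ values determine $p$, and $\rho_s=-p(R)$ gives (7).

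By (7) and $L\ge|J|$, the $\rho_s$ have a common sign and

$$\rho_{s-1}/\rho_s=1+O(1/|J|). \tag{8}$$

Put $Z=X-g_{J^\circ}$. Taking $y=X$ in (6) and using (R1), we obtain

$$U_{s-1}-U_s=\rho_s\bigl(Z_s+O(\zeta/\sqrt{|J|})\bigr).$$

Now take $y=H_b$. On $(s,b]$, which has at least $|J|$ points, $\hat y=-Q_{(s,e]}H_b$. Hence $|\hat y(s)|\lesssim\nu_s/\sqrt{|J|}$. By (6), $\nu_{s-1}^2-\nu_s^2=-\rho_s\hat y(s)$, and therefore $|\nu_{s-1}-\nu_s|\lesssim|\rho_s|/\sqrt{|J|}$.

Let $t$ be a maximiser, $\gamma$ the maximum and $\theta$ the sign of $U_t$. By (R3), $\gamma\le C_3\zeta$. The sequence $F_s=\theta U_s-\gamma\nu_s$ is nonpositive on $J$, vanishes at $t$, and satisfies

$$F_{s-1}-F_s=\theta\rho_s\bigl(Z_s+O(\zeta/\sqrt{|J|})\bigr).$$

Sum this between $t$ and $u\in J$. Put $k=|u-t|$ and let $\rho$ be one of the weights in the sum. By (8), (R2) and summation by parts, replacing all weights of the $Z_s$ by $\rho$ costs $O(|\rho|\zeta k^{3/2}/|J|)$. As $k\le|J|$,

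$$0\ge F_u-F_t=-\theta\rho\bigl(S_J(u)-S_J(t)\bigr)+O\bigl(|\rho|\zeta k/\sqrt{|J|}\bigr).$$

The sign of $\theta\rho$ does not depend on $u$, so (2) follows. ∎

### Step 3: The split search

Fix $I$ and write $\nu=\nu_I$. For a sequence $G$ supported on the admissible points, define $h^G$ by

$$\langle h^G,x\rangle=\sum_bG(b)(\nabla^dx)_{b+1}.$$

Then $h^G$ is supported on $I$ and orthogonal to $V$, and

$$\langle h^G,Q_IH_b\rangle=G(b),\qquad\|h^G\|=\|\nabla^dG\|. \tag{9}$$

With $\mu=\min\{L,R\}$, we claim that

$$\nu(b)\asymp\mu^{d-1/2},\qquad|\nabla^d\nu(b)|\lesssim\mu^{-1/2}, \tag{10}$$

where differences are taken over admissible points.

For the upper bound on $\nu$, approximate $H_b$ by zero or by its polynomial extension. For the lower bound, apply (9) and the Cauchy–Schwarz inequality to a smooth bump $G$ of height one and half-width $\mu$, centred at $b$. It has $\|\nabla^dG\|\lesssim\mu^{1/2-d}$.

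Next, $\nu^2$ is a polynomial in $b$ of degree at most $4d-2$. It is of order $\mu^{2d-1}$ at the integers within $\mu/2$ of $b$, so its $j$th derivative is $O(\mu^{2d-1-j})$ there. For large $\mu$, the chain rule gives the second claim. For bounded $\mu$, it follows from the first.

Now let $I$ be regular and $\zeta\le\gamma\le2C_3\zeta$. We have $\nabla^dU_I(b)=(-1)^d(Q_IX)_{b-d+1}$. By (R2) and (10), any $k$ consecutive values of $\nabla^dY$ sum to $O(\zeta\sqrt k)$. Summing $d-1$ more times shows that, for a suitable $C_2\ge1$, $Y$ is within $\tau_\ell$ of its interpolant on each cell. This has two consequences.

- **(S1)** Every $b$ with $Y(b)\ge\max Y-\zeta$ survives to the end.
- **(S2)** Every cell retained at length $\ell$ contains a point with $Y\ge\max Y-5\tau_\ell$.

By (S1), the search computes $\max Y$, and so it decides whether $\max_bC_I^b>\gamma$.

If $I$ is also significant, use (R3) and bisection on the grid $\zeta(1+iT^{-d})$, $i\ge0$. In $O(\log T)$ searches we find a grid value with $\gamma<\max_bC_I^b\le\gamma+\zeta T^{-d}$. At this level $\max Y\le\zeta$, while each maximiser of the contrast has $Y>0$ for the appropriate sign. By (S1), all maximisers are among the survivors.

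### Step 4: Correctness

We show by induction that all minimal intervals of length less than $4d\ell$ are recorded before round $\ell$, and that all records are significant. Round 1 ensures this for $\ell=2$.

Consider an undeleted $s$ in round $\ell\ge2$. The interval $(s,e]$ has length in $[4d\ell,10d\ell)$. By the induction hypothesis, it has no significant subinterval shorter than $4d\ell$. It is regular by Lemma 1 with $n=4d\ell-1$. By Step 3, all decisions on significance in this round are correct.

Let $(s_0,e]$ be minimal, with $C^b_{(s_0,e]}>\zeta$. Reversing time if necessary, assume that $L\ge R$. Suppose that $s_0$ lies in a block $J$ of $e$ of length $\ell$. For $s>s_0$, the interval $(s,e]$ contains no significant interval. So $e$ is not retired before $J$ is reached, and $s_0$ is deleted only if $(s_0,e]$ is already recorded.

Suppose that $s_0$ is not deleted. For every $s\in J$,

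$$b-s-d+1\ge\tfrac12(4d\ell-d+1)-\ell\ge\ell.$$

By Lemma 2, every undeleted dyadic sub-block that contains $s_0$ tests positive. Those entirely to the right of $s_0$ test negative. The halving therefore ends at $s_0$, and $(s_0,e]$ is recorded.

A minimal interval shorter than $8d\ell$ has its left end in a block of length at most $\ell$, in either direction of time. It is thus recorded by the end of round $\ell$, which completes the induction. The final removal leaves exactly the minimal intervals, proving (i).

### Step 5: A counting lemma

**Lemma 3.** *Let $A$ be a measurable map from $\mathbb R^T$ to the subsets of a set with at most $T+1$ elements, and let $2\le k\le m$ be integers. Suppose that for each $k$-element subset $E$ there is a vector $h_E$, with $\|h_E\|^2\le k/(8\log T)$, such that for all $x$*

$$E\subset A(x)\quad\Longrightarrow\quad E\subset A(x+h_E)\ \text{ and }\ |A(x+h_E)|\le m.$$

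*Then $\mathbb P(|A(X)|\ge3m)\le e^{-k/2}$ for every $f$ in model (1).*

*Proof.* Let $B_E=\{x:E\subset A(x),\ |A(x)|\le m\}$ and $p_E=\mathbb P(X\in B_E)$. Then $\sum_Ep_E\le\binom mk$. With $q=4\log T$, a Gaussian change of measure and Hölder's inequality give

$$\mathbb P(E\subset A(X))\le\mathbb P(X+h_E\in B_E)\le p_E^{1-1/q}e^{(q-1)\|h_E\|^2/2}\le p_E^{1-1/q}e^{k/4}.$$

There are at most $T^k$ sets $E$. A second application of Hölder's inequality yields

$$\mathbb E\binom{|A(X)|}{k}\le e^{k/4}\,T^{k/q}\binom mk=e^{k/2}\binom mk.$$

Since $\binom{3m}k\ge3^k\binom mk$, Markov's inequality finishes the proof. ∎

### Step 6: Running time

**Lemma 4.** *With probability at least $1-T^{-2}$, every set $J$ of consecutive positions has $O(\bar\zeta^2\log T)$ anchors.*

*Proof.* Fix $J$ with $|J|>2d$. Except with probability $T^{-10}$, the fit to $\epsilon$ on $J^\circ$ is uniformly $O(\sqrt{\log T/|J|})$. In that case each anchor satisfies (2) with $g_{J^\circ}$ replaced by the deterministic fit to $f$, and with a slope $K\asymp\bar\zeta/\sqrt{|J|}$. Let $S$ be the path so defined, and let $A$ be the set of points that satisfy the condition with the plus sign. The minus sign is symmetric.

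For $E\subset J$, let $h_E$ consist of the increments of $-3K\operatorname{dist}(\cdot,E)$ on $J$. Then $\|h_E\|^2\le9K^2|J|\lesssim\bar\zeta^2$. Adding $h_E$ to the data turns $S$ into $S'=S-3K\operatorname{dist}(\cdot,E)$, up to a constant.

Suppose that $E\subset A$. Points of $E$ still satisfy the condition for $S'$. If $u\notin E$ and $t$ is its nearest point in $E$, then $S'(t)-S'(u)\ge2K|t-u|$, so $u$ does not. The new set is therefore exactly $E$.

Apply Lemma 3 with $m=k$ a large multiple of $\bar\zeta^2\log T$, and take a union bound over $J$. ∎

**Lemma 5.** *With probability at least $1-T^{-2}$, every split search on a regular interval, at a grid level $\gamma\le2C_3\zeta$, retains $O\bigl((\bar\zeta\log T)^{2/(2d-1)}\log T\bigr)$ cells of each length.*

*Proof.* Fix $I$, $\theta$, $\gamma$ and $\ell$. For arbitrary data, let $A$ be the set of cells that contain a point with $Y\ge\max Y-5\tau_\ell$. By (S2), it suffices to bound $|A|$.

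Given a set $E$ of $k$ cells, let $F$ be their union together with all inadmissible integers. Put $G=0$ on $F$. Between consecutive points $a$ and $a+D$ of $F$, put

$$G(a+x)=-\eta\bigl[x(D-x)/D\bigr]^{d-1/2}.$$

Then $G\le-\eta(\operatorname{dist}(\cdot,F)/2)^{d-1/2}$. There are at most $k+1$ nonempty gaps. The sequence $\nabla^dG$ vanishes farther than $d$ from them, and elsewhere it is $O\bigl(\eta(1+\operatorname{dist}(\cdot,F))^{-1/2}\bigr)$. Hence $\|\nabla^dG\|^2\lesssim\eta^2k\log T$.

Take $\eta$ to be a small multiple of $1/\log T$, and let $h_E=h^G$. By (9), $\|h_E\|^2\le k/(8\log T)$, and adding $h_E$ to the data replaces $Y$ by $Y+G$.

Suppose that $E\subset A$. The values on the cells of $E$ are unchanged and the maximum does not increase, so these cells remain in $A$. The maximum falls by at most $5\tau_\ell$. Every cell of the new set therefore contains a point with $G\ge-10\tau_\ell$, and such a point is within $O\bigl(\ell(\zeta\log T)^{2/(2d-1)}\bigr)$ of $F$.

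Thus Lemma 3 applies with $m\asymp k(\bar\zeta\log T)^{2/(2d-1)}$. Take $k$ a large multiple of $\log T$, and use a union bound over the $O(T^{d+2}\log T)$ choices fixed above. ∎

A polynomial of bounded degree can be maximised over a cell in $O(\log T)$ operations, by locating the sign changes of its successive differences through bisection. For $d\le2$, $O(1)$ operations suffice. By Lemma 5, one split search therefore costs $O(\bar\zeta^2\log^4T)$ for every $d$.

Each $e$ has $O(1)$ blocks per round, and it undergoes at most one deletion and one halving sequence before it is retired. So it causes $O(\log T)$ tests in total. By Lemma 4, each test needs $O(\bar\zeta^2\log T)$ split searches. Multiplying these bounds gives $O(T\bar\zeta^4\log^6T)$.

Anchors, deletion boundaries and the final removal cost $O(T\log T)$. There are at most $T$ minimal intervals, and each is short or regular. By Step 3, their maximisers need $O(T\log T)$ further searches. This proves (ii). ∎

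## Appendix B. Proof of Theorem 2

Constant data are trivial, so assume that the maximum $\gamma^*$ is positive. Let $S_t=\sum_{u\le t}X_u$, and let $m_L$ and $m_R$ be the means of $X$ on $(s,b]$ and $(b,e]$. The contrast is the absolute value of

$$D(s,b,e)=(m_L-m_R)\big/\sqrt{1/L+1/R}.$$

We run the procedure on $X$, $-X$ and their time reversals. We may therefore assume that a maximiser has $D=\gamma^*$ and $R\le L$.

**Step 1: Candidate pairs.** This step uses convexity in the manner of [5, 13]. Optimality gives

$$S_t\le S_s+\frac{t-s}{e-s}(S_e-S_s)+\gamma^*\sqrt{\frac{(t-s)(e-t)}{e-s}}\qquad(s<t<e),$$

$$S_{b+x}\ge S_b+xm_L-\gamma^*\sqrt{x+x^2/L}\qquad(1\le x\le T-b),$$

with equality at $t=b$ and $x=R$. The first bound is strictly concave and the second is strictly convex.

Let $\ell$ be the power of two with $\ell\le R<2\ell$. Then $b$ and $e$ are vertices of the convex hulls of the graph of $S$ over their dyadic blocks of length $\ell$, truncated at $T$. Let $\mathcal P$ consist of all pairs $b<e$ of hull vertices from dyadic blocks of the same scale that are at most two blocks apart. It contains the optimal pair.

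**Step 2: Their number.** Let $M=1+\max X-\min X$. Consider the upper hull over a block of length $\ell$, and put $w=(\ell/M)^{2/3}$. Give each vertex a supporting slope in $[\min X,\max X]$; these slopes are monotone.

Cut the block into pieces of length $w$, and the range of slopes into pieces of length $w^{-1/2}$. By monotonicity, the vertices fall into

$$O(1+\ell/w+M\sqrt w)=O\bigl((M^2\ell)^{1/3}\bigr)$$

groups, each lying in one piece of each kind.

Let $J$ be the set of positions spanned by a group. The mean of $X$ on $J^\circ$ lies between the first and last supporting slopes. Every vertex of the group thus satisfies (2) with $C_1\zeta=2$. By Lemma 4, each group has $O(\log^2T)$ vertices. Lower hulls are symmetric, so

$$|\mathcal P|\lesssim\sum_{\ell\text{ dyadic}}\frac T\ell\,\min\{\ell,(M^2\ell)^{1/3}\}^2\log^4T\lesssim TM\log^4T.$$

Except with probability $T^{-2}$, we have $M\le\max f-\min f+O(\sqrt{\log T})$.

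**Step 3: The left end.** For $\gamma>0$ and $s<b$, we have $D(s,b,e)>\gamma$ exactly when

$$S_s<q_{b,e}(s):=S_b-(b-s)m_R-\gamma\sqrt{(b-s)(e-s)/(e-b)}.$$

The graph of $q_{b,e}$ lies on a hyperbola with vertical tangents at $b$ and $e$. Distinct pairs therefore give graphs that meet at most four times.

The upper envelope of $P$ continuous functions on intervals, any two of which meet at most four times, has $O(P\log P)$ pieces. It can be computed with $O(P\log^2P)$ comparisons and intersection computations [15]. We need the intersections only to the nearest integer, which bisection provides.

Put $v(s)=\max D(s,b,e)$ over $(b,e)\in\mathcal P$ with $b>s$. The envelope gives the set $\{s:v(s)>\gamma\}$. Start from $\gamma=\max_t|X_{t+1}-X_t|/\sqrt2$, which is a contrast value. While the set is nonempty, choose one of its elements uniformly, compute $v(s)$ directly, and make this the new $\gamma$.

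The expected size of the set at least halves each time. Except with probability $T^{-3}$, the process ends within $O(\log T)$ iterations, and it always ends at $\gamma^*$. Step 2 gives the stated cost. ∎

## Appendix C. Proofs of Corollary 1 and Proposition 1

By a union bound, all contrasts of $\epsilon$ are at most $\sqrt{8\log T}$ with probability at least $1-1/T$. We work on this event.

*Proof of Corollary 1.* Every significant interval has a change-point among its admissible points. Accepted intervals are disjoint, so $\hat N\le N$.

Let $I_j$ be the interval with $b=r_j$ and $L=R=h_j$. By (10), its signal contrast $\Delta_j\nu_{I_j}(r_j)$ exceeds $2\zeta$ when $C_4$ is large enough. So $I_j$ contains a minimal interval. That interval is either accepted or meets an accepted interval that is no longer than itself.

In both cases, an accepted interval of length at most $2h_j+d-1$ meets $I_j$. By the spacing condition, its only admissible change-point is $r_j$. It has at most $2h_j-1$ admissible points, so its estimate is within $2(h_j-1)$ of $r_j$. ∎

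*Proof of Proposition 1.* All noise contrasts are at most $\zeta/2$. DAIS expands alternately to the right and to the left of the largest difference in its current range. It stops at the first significant interval, reports one change-point, and restarts on the two sides of that interval.

Each such detection interval contains a change-point, and its change-points are never examined again. It suffices to find $cN$ detection intervals that contain at least two.

**Step 1.** An interval of length between $4\delta$ and $5\delta$ contains a whole segment whose level differs by at least $\Delta/2$ from the mean of $f$ on the interval. At one end of that segment, the signal part of $|U_I|$ is at least $\delta\Delta/4$, while $\nu_I\le\sqrt{5\delta}/2$. The signal contrast is thus at least $\zeta\sqrt{B/20}\ge2\zeta$. For large $T$, every detection interval therefore has length at most $5\delta$, and every range of length at least $4\delta$ produces one.

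**Step 2.** Consider points $t$ at distance at least $8\delta$ from the ends of the sequence. Call $t$ a *peak* if $|X_{t+1}-X_t|$ exceeds all other absolute differences within distance $7\delta$.

While the current range contains a peak $t$, any starting point other than $t$ is more than $7\delta$ away from it. By Step 1, the next range containing $t$ still extends at least $2\delta$ on each side of $t$. The ranges shrink, so $t$ eventually becomes the starting point.

**Step 3.** Call $t$ *central* if it is within $\delta/(32B)$ of the midpoint of its segment. Exp  anding from a central peak, the interval protrudes from the segment by at most $\delta/(16B)+O(1)$ points until it contains both adjacent change-points.

Until then, its signal contrast is at most $\Delta\sqrt{\delta/(4B)}=\zeta/2$, so it is not significant. The detection interval therefore contains both change-points.

**Step 4.** Choose $u$ with $\mathbb P(|\epsilon_2-\epsilon_1|>u)=1/(100\delta)$. Condition on the absolute difference at a central point $t$ exceeding $u$.

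Its two neighbouring differences exceed $u$ with probability $o(1)$, because Gaussian variables with correlation $-1/2$ have asymptotically independent tails. The $O(1)$ differences at change-points within $7\delta$ do so with probability $o(1)$, because $\Delta\to0$. The remaining differences within $7\delta$ contribute at most $0.14$ in total.

So, for large $T$, the point $t$ is a peak with probability at least $1/(200\delta)$. These events are disjoint within a segment. Each segment away from the ends thus has a central peak with probability bounded below by a constant depending on $B$. Segments whose indices differ by multiples of $16$ give independent events, and the law of large numbers completes the proof. ∎
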